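\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sat}{sat}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Integral Controllers with Unknown Input Delay:\\ Predictor-Free Safety for Strongly Accessible Multi-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

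\begin{abstract}
Safety filters for systems with input delay usually rely on a predictor, which needs a stored input history and a good estimate of the delay. We determine what a plain integral controller $\dot u=\phi(x,u)$ can achieve with neither. We consider smooth, strongly accessible systems with at least two states and two inputs, under bounded open state and input constraints with a connected input set. First, one smooth law $\phi$ is safe for all constant delays in an arbitrarily long interval, provided that the state at which the first command arrives is robustly safe and is known at initialization, as in a start from rest. Second, this knowledge can be dropped. Given a continuous initial history and any probability distribution of the initial state and a bounded positive delay, a smooth integral law is safe wherever a given causal controller is robustly safe, except on a set of arbitrarily small probability. Both guarantees persist under sufficiently small disturbances, noise, and jitter. As a consequence, every compact set of robustly safe states admits an integral control barrier function with a feasible robust quadratic program. Examples show that the second input, accessibility, and the exceptional set cannot be omitted. The results establish existence and give no useful estimate of the robustness margin.
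\end{abstract}

\section{Introduction}
\label{sec:intro}

Control Barrier Functions (CBFs)~\cite{ames2017} turn a state constraint into a pointwise condition on the input. Integral CBFs (ICBFs)~\cite{ames2021} make the input a state of the controller, so that input limits can be treated in the same way. Under input delay, these conditions are imposed at a predicted state~\cite{molnar2023}. Kiss, Da\c{s}, Molnar, and Ames~\cite{kiss2026} combined the two ideas. They proved safety for barriers that pass a feasibility test, provided that the effect of the prediction error stays below a robustness margin. This leaves open whether such barriers exist, and what integral controllers can do when the delay is too uncertain for an accurate prediction.

Known treatments of large unknown delays add structure to the controller. Delay-adaptive designs run an estimator next to the predictor, for stabilization~\cite{bresch2014,bhan2025} or for safety~\cite{kim2024}. Linear time-invariant controllers have a predictor structure whenever they stabilize a dead-time plant~\cite{mirkin2003}, and their delay margin is finite for unstable single-loop plants~\cite{middleton2007}. Arbitrarily large margins have been obtained by periodic controllers for linear plants~\cite{miller2005}, and by artificial delays for plants with nilpotent matrices~\cite{zhang2026}. The closest predictor-free results are act-and-wait control~\cite{insperger2006}, which uses a clock, and Sieber's relay feedback~\cite{sieber2006}, which creates stable oscillations of an inverted pendulum. Both are tuned to a known delay.

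Existence is delicate even without delay. Converse barrier theorems such as~\cite{liu2022} start from a closed loop that is already safe, while topological obstructions may rule out every continuous static feedback~\cite{kvalheim2022,desa2026}.

In this paper, we study smooth, strongly accessible systems with $n\ge2$ states and $m\ge2$ inputs, under bounded open constraints with a connected input set. First, we construct one smooth, time-invariant integral law that is safe for every constant delay in a prescribed interval (Theorem~\ref{thm:safe}). It covers any compact set of robustly safe states, if the integrator is initialized according to the state at which the first command arrives. Second, with a fixed initialization, we show that integral laws match any robustly safe causal controller, including adaptive and predictor-based ones, outside a set of delays and initial states of arbitrarily small probability (Theorem~\ref{thm:complete}). Third, we deduce that feasible robust ICBFs exist (Corollary~\ref{cor:icbf}). Robustness always means robustness to some positive level of perturbation. This level may be much smaller than that of the controller being matched.

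The main idea is to keep the plant moving along a curve on which its position reveals the delay. The gain can then be scheduled on the delay without estimating it, while the input serves as its own clock. We also use several established tools: extremal shifting~\cite{krasovskii1988}, trajectories with controllable linearization~\cite{sontag1992,coron1994}, libraries of funnels~\cite{tedrake2010}, waiting phases~\cite{insperger2006}, and the simulation of automata by flows~\cite{branicky1995}.

Section~\ref{sec:background} introduces the setting. Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:examples} gives examples and counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

Let $f:\R^n\times\R^m\to\R^n$ be smooth ($C^\infty$). The system $\dot x=f(x,u)$ need not be control-affine.

\subsection{Integral Control Barrier Functions}

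An integral controller has the form $\dot u=\phi(x,u)$. In a safety filter, $\phi=\phi_0+v$ consists of a nominal $C^1$ law and a correction. For a barrier $h(x,u)$ with safe set $\Sc=\{h\ge0\}$, and $\gamma>0$, let
\[
 b=\Big(\frac{\partial h}{\partial u}\Big)^{\!\top},\qquad
 a=-\frac{\partial h}{\partial x}f-\frac{\partial h}{\partial u}\phi_0-\gamma h .
\]
The robust quadratic program (QP) of~\cite{kiss2026}, with constant margins $\mu_0,\sigma_0>0$, is
\begin{equation}
 \min_v\ \norm{v}^2\quad\text{s.t.}\quad
 b^\top v\ge a+\mu_0\norm b+\sigma_0\norm b^2 .
 \label{eq:qp}
\end{equation}
Under a delay $\tau$, the filter is evaluated at an estimate of the predicted state
\[
 z(t):=x(t+\tau).
\]
The controllers of Theorems~\ref{thm:safe} and~\ref{thm:complete} use only $x(t)$ as feedback, but $z$ is convenient for their analysis.

\subsection{State and Input Constraints}

The constraints are $x\in X$ and $u\in U$. Write $f_a=f(\cdot,a)$ and $\ad_g g'=[g,g']$ for the Lie bracket.

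\begin{assumption}
\label{ass:main}
We have $n,m\ge2$. The sets $X$ and $U$ are bounded and open, and $U$ is connected. At every $x\in X$, the vectors
\begin{equation}
 \ad_{f_{b_1}}\cdots\ad_{f_{b_j}}(f_a-f_{a'})(x),
 \label{eq:rank}
\end{equation}
with $j\ge0$ and $a,a',b_1,\dots,b_j\in U$, span $\R^n$.
\end{assumption}

The last condition is the strong accessibility rank condition~\cite{sussmann1972}. For linear systems it is controllability. A single-input plant can be given a dummy second input, at the cost of one auxiliary controller state. After a cutoff away from $\overline X\times\overline U$, we may take $f$ to be compactly supported.

Let $X_\varepsilon$ be the set of points at distance at least $\varepsilon$ from $\R^n\setminus X$. A map between signals is \emph{nonanticipating} if, for all $t$, arguments that agree on $[0,t]$ have images that agree almost everywhere on $[0,t]$.

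\begin{definition}
A state $x_0$ belongs to $\V_\varepsilon$ if there is a nonanticipating map from measurable disturbances with $\norm{d(t)}\le\varepsilon$ to measurable $\overline U$-valued inputs such that the solution of $\dot x=f(x,u)+d$, $x(0)=x_0$, always stays in $X_\varepsilon$. The \emph{robustly safe states} form the set $\V=\bigcup_{\varepsilon>0}\V_\varepsilon$.
\end{definition}

This is a generous benchmark: there is no delay, the input may jump, and the strategy sees the disturbance.

\section{Integral Controllers with Unknown Input Delay}
\label{sec:main}

Assumption~\ref{ass:main} holds throughout this section. Fix any $\bar\tau\ge0$. For an unknown constant $\tau\in[0,\bar\tau]$, we study
\begin{equation}
\begin{aligned}
 \dot x(t)&=f\big(x(t),u(t-\tilde\tau(t))\big)+d_1(t),\\
 \dot u(t)&=\phi\big(x(t)+d_2(t),u(t)\big)+d_3(t).
\end{aligned}
\label{eq:loop}
\end{equation}
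A \emph{$\delta$-solution} is a solution for measurable perturbations with $\norm{d_i(t)}\le\delta$, $\tilde\tau(t)\ge0$, and $|\tilde\tau(t)-\tau|\le\delta$. Without perturbations,
\[
 \dot z(t)=f(z(t),u(t)),\qquad \dot u(t)=\phi(z(t-\tau),u(t)).
\]

\subsection{Feedback without Prediction}

Fix a compact set $K\subset\V$, and put $T=2\bar\tau+3$. For input values $a_1,\dots,a_p\in U$, called \emph{letters}, consider the relaxed system
\begin{equation}
 \dot z=F(z)\mu,\qquad F=[f_{a_1}\ \cdots\ f_{a_p}],
 \label{eq:relaxed}
\end{equation}
where $\mu$ lies in the probability simplex $\Pc\subset\R^p$. Let $\Pc^\circ$ be its relative interior. Let the columns of $E$ be a basis of the vectors in $\R^p$ with zero sum, and set $G=FE$.

\begin{lemma}
\label{lem:return}
There are a compact set $C\supset K$, an open set $O$ with $C\subset O$ and $\overline O\subset X$, and finitely many letters with the following properties. The vectors~\eqref{eq:rank} formed from the letters span $\R^n$ on $\overline O$. From each point of $C$, some continuous $\mu:[0,T]\to\Pc^\circ$ keeps~\eqref{eq:relaxed} in $O$ and steers it into $\inter C$.
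\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $f$, and choose a step $\Delta$ that divides $T$ and satisfies $L\Delta\le1/6$. Let $C_\varepsilon$ be the closed $\rho$-neighborhood of $\V_\varepsilon$, where $\rho=\min\{\varepsilon\Delta/2,\varepsilon/5\}$. The interiors of finitely many $C_\varepsilon$ cover $K$. Let $C$ be the union of these $C_\varepsilon$.

Given $z(0)\in C_\varepsilon$, choose $\xi(0)\in\V_\varepsilon$ within $2\rho$ of it. Drive $\dot\xi=f(\xi,u)+d$ by its safe strategy, and drive $\dot z=f(z,u)$ by the same input. With $e=z-\xi$, take $d=e(j\Delta)/\Delta$ on step $j$. Integration gives $\norm e\le\frac65\norm{e(j\Delta)}$ during the step and $\norm e\le\frac15\norm{e(j\Delta)}$ at its end. Hence $\norm d\le\varepsilon$, and $z$ stays in $X_{\varepsilon/2}$. Concatenating disturbances shows that $\xi(T)\in\V_\varepsilon$, so $z(T)$ is within $2\rho/5$ of $\V_\varepsilon$.

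Choose $O$ to contain the finitely many sets $X_{\varepsilon/2}$. The margins above are uniform in $z(0)$. They therefore survive rounding $u$ to a sufficiently fine finite subset of $U$. By compactness, finitely many further letters give the rank condition on $\overline O$. Finally, approximate the resulting vertex-valued control in $L^1$ by a continuous $\Pc^\circ$-valued one.
\end{proof}

Call a control \emph{admissible} if it has the properties in Lemma~\ref{lem:return}. Its linearization is $\dot\xi=A(t)\xi+G(z(t))v$, where $A=\sum_i\mu_iDf_{a_i}(z)$. Denote the transition matrix by $\Phi(t,s)$. We now select a trajectory with an arc that is visited only once.

\begin{lemma}
\label{lem:arc}
For each $z_0\in C$, there are a smooth admissible control, nondegenerate compact intervals $I\subset\inter J$ and $J\subset(\bar\tau+1,\bar\tau+2)$, a row vector $\ell$, and $e\in\R^{p-1}$ such that:
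\begin{enumerate}
\item[(a)] on $J$, $\ell\dot z>0$ and $\dot z$, $G(z)e$ are linearly independent;
\item[(b)] $z(I)\cap z([0,T]\setminus\inter J)=\emptyset$;
\item[(c)] the linearization is controllable on $I+\tau$ for every $\tau\in[-\frac12,\bar\tau+\frac12]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissible controls form an open set in the uniform norm. Call a control \emph{regular} if its linearization is controllable on every subinterval.

\emph{Regular controls are dense} (cf.~\cite{sontag1992,coron1994}). Controllability on a fixed interval $[t_1,t_2]$ is an open condition. By Baire's theorem, it suffices to show that this condition is dense. Let $R(\mu,t)$ be the span of the columns of $\Phi(t,s)G(z(s))$, $s\in[t_1,t]$. In a given nonempty open set of admissible controls, choose $\mu$ and $t\in(t_1,t_2)$ that maximize $\dim R(\mu,t)$.

Modify $\mu$ slightly after time $t$, obtaining $\mu'$ with trajectory $z'$ and transition matrix $\Phi'$. For $t'\in(t,t_2)$, the space $R(\mu',t')$ contains $\Phi'(t',t)R(\mu,t)$, so they are equal by maximality. Thus every column $g$ of $G$ satisfies
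\[
 \Phi'(t,t')\,g(z'(t'))\in R(\mu,t).
\]
By $L^1$ approximation, this also holds when $\mu'$ takes constant values $\mu^1,\dots,\mu^j$ near $\mu(t)$ for short durations $s_1,\dots,s_j$, and $t'=t+\sum_i s_i$. Differentiating once in each $s_i$ at zero gives
\[
 \ad_{F\mu^1}\cdots\ad_{F\mu^j}g\,(z(t))\in R(\mu,t).
\]
The left side is affine in each $\mu^i$, so the inclusion extends to the vertices of $\Pc$. The rank condition yields $R(\mu,t)=\R^n$, as required.

\emph{Property (a).} The set where $\operatorname{rank}F\ge2$ is open and dense in $O$. Otherwise, on some open set, all $f_{a_i}$ and their brackets would be multiples of one vector field, contradicting $n\ge2$. Put $s_0=\bar\tau+\frac32$. At a regular control, $\mu\mapsto z(s_0)$ is a submersion. We can therefore arrange $\operatorname{rank}F(z(s_0))\ge2$. Then $G(z(s_0))\ne0$, and a small, narrow bump in $\mu$ makes $\dot z(s_0)\ne0$. The range of $F$ is spanned by $\dot z$ and the range of $G$. Hence (a) holds for suitable $\ell$, $e$, and an interval $J$ around $s_0$.

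\emph{Property (b).} Since (a) is open, we may again take $\mu$ regular. For $s\notin\inter J$, the differential of $\mu\mapsto z(s)-z(s_0)$ is onto: variations supported between the two times fix the earlier point and move the later one in any direction. By compactness, a family of variations with finitely many parameters, say $k$, has this property for all such $s$. For small parameter values, the solutions of $z(s)=z(s_0)$ then lie in countably many $C^1$ manifolds of dimension at most $k+1-n<k$. Their projection to the parameter space has measure zero. A small parameter outside it gives (b) for a short interval $I$ around $s_0$.

\emph{Property (c).} Since (a) and (b) are open, we can pass once more to a regular control. Property (c) is also open, by compactness in $\tau$. A smooth approximation completes the proof.
\end{proof}

The next lemma gives a feedback that works for all delays simultaneously.

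\begin{lemma}
\label{lem:library}
There are $r>0$, a finite $r/4$-net $Q\subset C$ of $C$, a multiple $P$ of $T$, a map $\pi:Q\to Q$ with $\pi\circ\pi=\pi$, and functions $\kappa_c:[0,P)\times\R^n\to\Pc$, $c\in Q$, with the following properties. Each $\kappa_c(t,y)$ is smooth and Lipschitz on every $[jT,(j+1)T)\times\R^n$, and is independent of $y$ for $t\le\bar\tau+\frac12$. For every $\tau\in[0,\bar\tau]$, each solution of
\begin{equation}
 \dot z(t)=F(z(t))\,\kappa_c\big(t,z(t-\tau)\big),\quad \norm{z(0)-c}\le r,
 \label{eq:ideal}
\end{equation}
stays in $O$ on $[0,P]$ and satisfies $\norm{z(P)-\pi(c)}\le r/2$.
\end{lemma}

\begin{proof}
Fix $z_0\in C$, and take $\mu$ and $z$ from Lemma~\ref{lem:arc}.

\emph{Step 1: A gain for each delay.} Choose $\vartheta\in(0,1)$ with $\vartheta\norm{\Phi(T,0)}\le1/8$, and a smooth $\chi\ge0$ that is positive exactly on $\inter I$. Let $B(t)=\Phi(0,t)G(z(t))$. For $\tau\in[-\frac12,\bar\tau+\frac12]$, define
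\begin{align*}
 W_\tau(t)&=\int_0^t\chi(s-\tau)B(s)B(s)^\top\,\mathrm ds,\\
 \Xi_\tau(t)&=\Phi(t,0)\big[\Id-(1-\vartheta)W_\tau(t)W_\tau(T)^{-1}\big].
\end{align*}
By (c), $W_\tau(T)$ is positive definite. Each $\Xi_\tau(t)$ is invertible, because $W_\tau(T)-(1-\vartheta)W_\tau(t)\succeq\vartheta W_\tau(T)$. Let $\chi_0$ be smooth, equal to one on $[0,\bar\tau]$, and supported in $(-\frac12,\bar\tau+\frac12)$. With $\tau=t-s$, put
\[
 M(t,s)=-(1-\vartheta)\chi_0(\tau)\chi(s)B(t)^\top W_\tau(T)^{-1}\Xi_\tau(s)^{-1},
\]
extended by zero. This smooth gain vanishes unless $s\in I$ and $t>\bar\tau+\frac12$. For every $\tau\in[0,\bar\tau]$, substitution gives
\begin{equation}
 \dot\Xi_\tau(t)=A(t)\Xi_\tau(t)+G(z(t))M(t,t-\tau)\Xi_\tau(t-\tau),
 \label{eq:linear}
\end{equation}
with $\Xi_\tau(0)=\Id$ and $\norm{\Xi_\tau(T)}\le1/8$.

\emph{Step 2: Reading the delay from the state.} We obtain $s=t-\tau$ by projecting the measured state onto the arc. Projection hides errors tangent to the arc, so we make the tangent oscillate. Let
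\[
 \mu_N(t)=\mu(t)+\rho\sin(Nt)Ee .
\]
For $s\in J$, define
\begin{align*}
 v(s,\alpha)&=\dot z(s)+\rho\sin\alpha\;G(z(s))e,\\
 \Pi(s,\alpha)&=\Id-\frac{v(s,\alpha)\ell}{\ell v(s,\alpha)} .
\end{align*}
Here $\rho>0$ is so small that $\ell v>0$ and all $\mu_N$ take values in one compact subset of $\Pc^\circ$. The kernel of $\Pi$ is spanned by $v$. By (a), the mean $H(s)$ of $\Pi^\top\Pi$ over $\alpha\in[0,2\pi]$ is positive definite. Set $L_N(s)=H(s)^{-1}\Pi(s,Ns)^\top$.

Let $z_c$ be the trajectory of $\mu_N$ starting at $c$. It converges uniformly to $z$ as $N\to\infty$ and $c\to z_0$. By (a) and (b), $z(I)$ has a compact neighborhood $D$ that misses $z([0,T]\setminus\inter J)$ and satisfies $\ell D\subset\inter\ell z(J)$. For large $N$ and $c$ near $z_0$, the same holds for $z_c$, and $\ell\dot z_c>0$ on $J$. The equation $\ell z_c(s)=\ell y$ thus defines a smooth function $s=s_c(y)\in J$ on $D$.

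Let $\zeta$ be smooth, supported in $\inter D$, and equal to one near $z(I)$. With $s=s_c(y)$, define
\begin{multline}
 k_c(t,y)=\mu_N(t)\\
 +E\sat\!\Big(\zeta(y)M(t,s)L_N(s)\big(y-z_c(s)\big)\Big).
 \label{eq:feedback}
\end{multline}
The map $\sat$ is smooth, equals the identity near zero, and has a range small enough that $k_c\in\Pc$. The second term is taken to be zero outside $D$.

If $z_c(s)\in D$, then $s\in J$ and $s_c(z_c(s))=s$. Consequently, the second term in~\eqref{eq:feedback} vanishes on the entire curve $z_c([0,T])$. Hence $z_c$ solves
\begin{equation}
 \dot z(t)=F(z(t))\,k_c\big(t,z(t-\tau)\big)
 \label{eq:one}
\end{equation}
for \emph{every} $\tau\in[0,\bar\tau]$. This equation uses no values of $z$ before time zero.

\emph{Step 3: Uniform contraction.} For $c=z_0$, the variational equation of~\eqref{eq:one} along $z_c$ is
\[
 \dot\xi=A_N\xi+G(z_c)M(t,t-\tau)\,(L_N\Pi_N)(t-\tau)\,\xi(t-\tau),
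\]
where $A_N=\sum_i\mu_{N,i}Df_{a_i}(z_c)$ and
\[
 \Pi_N(s)=\Id-\frac{\dot z_c(s)\ell}{\ell\dot z_c(s)}=\Pi(s,Ns)+o(1)
\]
uniformly on $J$. The coefficients are uniformly bounded. Moreover, $A_N\to A$ and $L_N\Pi_N\to\Id$ weakly.

Take any sequences $N\to\infty$ and $\tau_N\to\tau$ in $[0,\bar\tau]$. The matrix solutions starting at $\Id$ are uniformly bounded and uniformly Lipschitz. Passing to the limit in their integral equations shows that every uniform limit solves~\eqref{eq:linear}, and so equals $\Xi_\tau$. We can therefore fix $N$ such that their norms at time $T$ are at most $1/6$ for all $\tau\in[0,\bar\tau]$.

By Gronwall's inequality, the solution of~\eqref{eq:one} and its derivative with respect to $z(0)$ are jointly continuous in $(z(0),c,\tau)$. Thus there is $r_0>0$ such that, for all $c$ near $z_0$, all $\tau\in[0,\bar\tau]$, and $\norm{z(0)-c}\le r_0$, the solution stays in $O$ and
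\[
 z_c(T)\in C,\qquad \norm{z(T)-z_c(T)}\le\tfrac14\norm{z(0)-c}.
\]

\emph{Step 4: A finite library.} Cover $C$ by finitely many of these neighborhoods, and let $r$ be the least of their radii $r_0$. Choose a finite $r/4$-net $Q\subset C$. For each $c\in Q$, fix one feedback $k_c$ and a point $\sigma(c)\in Q$ within $r/4$ of $z_c(T)$. Then~\eqref{eq:one} maps the $r$-ball at $c$ into the $r/2$-ball at $\sigma(c)$. For $q=|Q|!$, the map $\pi=\sigma^q$ is idempotent. Take $P=qT$, and let $\kappa_c$ be the concatenation of $k_c,k_{\sigma(c)},\dots,k_{\sigma^{q-1}(c)}$.
\end{proof}

\subsection{Robust Safety}

The feedback in Lemma~\ref{lem:library} uses a clock, a label, and relaxed inputs. We now generate all three by the motion of $u$ itself.

\begin{theorem}
\label{thm:safe}
Let Assumption~\ref{ass:main} hold, let $K\subset\V$ be compact, and let $\bar\tau\ge0$. There are a smooth, bounded, Lipschitz law $\phi$, a finite-valued map $u_0:K\to U$, a number $\delta>0$, and compact sets $X'\subset X$, $U'\subset U$ with the following property. For every $\tau\in[0,\bar\tau]$ and $\bar z\in K$, each $\delta$-solution of~\eqref{eq:loop} with
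\[
 \norm{x(\tau)-\bar z}\le\delta,\qquad \norm{u(0)-u_0(\bar z)}\le\delta
\]
satisfies $x(t)\in X'$ for all $t\ge\tau$ and $u(t)\in U'$ for all $t\ge0$. If $K$ is a single point, the value of $u_0$ can be prescribed in $U$.
\end{theorem}

\begin{proof}
\emph{Step 1: A model flow.} Use coordinates $w=(\theta,\eta)\in\R\times\R^{m-1}$, and start with the vector field $Y=\partial_\theta$. Give each $c\in Q$ its own line $\eta=\eta_c$, called a \emph{track}, starting at $(0,\eta_c)$. Modify $Y$ smoothly in disjoint small balls around the points $(2,\eta_c)$, so that each track spirals onto an exponentially attracting periodic orbit in its ball.

Choose a small closed disk $\Sigma_c$ transverse to that orbit, which the return map sends into its interior. Choose its radius so that the track misses its boundary. Let $\Sigma_c'\subset\inter\Sigma_c$ be a closed disk whose interior contains both the return image of $\Sigma_c$ and the first point where the track meets $\Sigma_c$. A \emph{pass} is a motion from the start of a track to $\Sigma_c$, or from a point of $\Sigma_c'$ to its next return.

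\emph{Step 2: Dwell times.} A \emph{gate} $g$ consists of an open flow box of $Y$, an input value in $U$, a dwell time $t_g(x)\ge0$, and a smooth function $\beta_g\ge0$ compactly supported in the box. We require $\beta_g$ to have integral one, in the time of $Y$, along each pass through the box. A product of bump functions in flow-box coordinates achieves this.

Let $\Delta>0$ divide $T$, and put $t_j=j\Delta$. A \emph{row} for $\kappa_c$ is a sequence of disjoint gates, ordered lexicographically by $(j,i)$, where $0\le j<P/\Delta$ and $1\le i\le p$. Gate $(j,i)$ has input value $a_i$ and dwell time $\Delta\kappa_{c,i}(t_j,x)$. Place a row for $\kappa_c$ on track $c$ within $0<\theta<1$. Place a row for $\kappa_{\pi(c)}$ in a short flow box immediately downstream of $\inter\Sigma_c$. The latter box can be entered only through $\Sigma_c$, so each pass crosses exactly one row.

\emph{Step 3: Embedding in the input set.} There is a smooth embedding $\iota:\R^m\to U$ that maps the support of each $\beta_g$ to within $\Delta$ of its input value. To see this, first embed $\R^m$ as a ball and mark one point in each gate. Since $U$ is connected and $m\ge2$, a diffeomorphism of $U$ can move finitely many distinct points to any other distinct points. Move each mark close to its input value. Then precompose with diffeomorphisms, supported in the boxes, that shrink the supports of the $\beta_g$ toward the marks. One more mark lets us prescribe the image of a starting point.

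Let $\zeta_0$ be a smooth, compactly supported cutoff that equals one near all passes. Define
\begin{equation}
 \phi(x,\iota(w))=\frac{\zeta_0(w)\,D\iota(w)\,Y(w)}{\Delta+\sum_g\beta_g(w)\,t_g(x)},
 \label{eq:phi}
\end{equation}
and put $\phi=0$ outside the image of $\iota$. This law is smooth, bounded, and Lipschitz. Set $u_0(\bar z)=\iota(0,\eta_c)$ for some $c\in Q$ within $r/4$ of $\bar z$.

\emph{Step 4: One unperturbed pass.} Suppose a pass with a row for $\kappa_c$ starts at time zero, and $\norm{z(0)-c}\le r$. The measured signal on $[0,\tau]$ may be arbitrary. The constants below are independent of this signal, $\tau$, $\Delta$, and the starting point.

Under~\eqref{eq:phi}, $w$ follows an orbit of $Y$, and the denominator is the real time spent per unit time of $Y$. Its first term contributes a total \emph{idle time} $O(\Delta)$ to the pass. Let $s_j$ be the time of entry into gate $(j,1)$, with $s_{P/\Delta}$ the time of exit from the row. Let $b_j$ be the idle time between $s_j$ and $s_{j+1}$. Then $s_{j+1}-s_j=O(\Delta)$.

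For $t_j\le\bar\tau+\frac12$, the $p$ dwell times do not depend on $x$ and sum to $\Delta$. The measurement is therefore used only after time $\tau$, when it equals the Lipschitz signal $z(t-\tau)$. In particular, it varies by $O(\Delta)$ on $[s_j,s_{j+1}]$ whenever it is used. Apart from idle time, $u$ thus spends the time
\[
 \Delta\kappa_{c,i}\big(t_j,z(s_j-\tau)\big)+O(\Delta^2)
\]
in gate $(j,i)$, within $\Delta$ of $a_i$. It follows that
\begin{align*}
 s_{j+1}-s_j&=\Delta+O(\Delta^2+b_j),\\
 z(s_{j+1})-z(s_j)&=\Delta F(z(s_j))\,\kappa_c\big(t_j,z(s_j-\tau)\big)\\
 &\quad+O(\Delta^2+b_j).
\end{align*}
Since $\sum_jb_j=O(\Delta)$, summation gives $s_j=t_j+O(\Delta)$. It also shows that $z$ satisfies the integral form of~\eqref{eq:ideal} up to $O(\Delta)$. By Gronwall's inequality, $z$ is within $O(\Delta)$ of the solution of~\eqref{eq:ideal}.

Now fix $\Delta$ small. Every such pass lasts between $P/2$ and $P+1$, keeps $z$ in a fixed compact subset of $X$, and ends with
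\begin{equation}
 \norm{z-\pi(c)}\le 3r/4 .
 \label{eq:end}
\end{equation}
At its end, $w$ crosses the corresponding disk $\Sigma'$ in a fixed compact subset of its interior, with transverse speed bounded away from zero.

\emph{Step 5: Perturbations.} Along a $\delta$-solution with $\delta\le1$, the command is uniformly Lipschitz for $t\ge0$. Hence $\dot z=f(z,u)+\tilde d$, where $\tilde d$ is bounded on $[0,\delta]$ and is $O(\delta)$ afterwards. Also, $\dot u=\phi(z(t-\tau),u)+O(\delta)$.

At the start of a pass, compare this solution with the unperturbed one that has the same $z$, the same past of $z$, and the corresponding starting point for $u$. They differ by $O(\delta)$ for a time $P+2$, by Gronwall's inequality. For small $\delta$, the perturbed solution therefore crosses $\iota(\Sigma')$ within $O(\delta)$ of the unperturbed crossing time. By~\eqref{eq:end}, it does so with $\norm{z-\pi(c)}\le r$. Meanwhile, $z$ and $u$ remain in fixed compact subsets of $X$ and $U$. Because $\pi\circ\pi=\pi$, these are the initial conditions required for the next pass. Induction completes the proof.
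\end{proof}

\begin{remark}[Special Cases]
Suppose $f(\bar z,\bar u)=0$, with $\bar z\in\V$ and $\bar u\in U$. Take $K=\{\bar z\}$ and $u_0=\bar u$. A start sufficiently near this rest condition, with sufficiently small perturbations, meets the hypotheses for all $\tau\in[0,\bar\tau]$. Thus no information about the delay other than $\bar\tau$ is needed. For a known delay and a general history, $x(\tau)$ is computed once, at initialization. Finally, the case $\bar\tau=0$ shows that $\V$ is open.
\end{remark}

\subsection{Comparison with Causal Controllers}

If the plant is already moving and $\tau$ is unknown, then $x(\tau)$ is unknown too. We now treat this case.

Fix a continuous history $\psi:[-\bar\tau-1,0]\to U$. A \emph{scenario} is a pair $\omega=(\tau,x_0)\in(0,\bar\tau]\times X$. A \emph{causal controller} is a Borel, nonanticipating map
\[
 \Gamma:C([0,\infty);\R^n)\to L^1_{\rm loc}([0,\infty);\overline U)
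\]
from measured states to commands. It may be discontinuous and have unlimited memory, but it is not told $\tau$. The method of steps gives a unique undisturbed closed-loop solution $(x_\omega,u_\omega)$, which is Borel in $\omega$.

Put $T_0=\bar\tau+1$, and let $\Omega_\Gamma$ be the Borel set of scenarios with
\begin{equation}
 x_\omega([0,T_0+\tau])\subset X,\qquad x_\omega(T_0+\tau)\in\V .
 \label{eq:good}
\end{equation}
This set contains every scenario that $\Gamma$ keeps \emph{robustly safe}, meaning that for some $\varepsilon>0$ the state stays in $X_\varepsilon$ under all additive disturbances of size at most $\varepsilon$. Indeed, let the disturbance vanish until time $T_0+\tau$. The commands issued after $T_0$ then form a safe nonanticipating strategy for the delay-free system starting at $x_\omega(T_0+\tau)$.

\begin{theorem}
\label{thm:complete}
Let Assumption~\ref{ass:main} hold. Let $\Gamma$ be a causal controller, $\nu$ a Borel probability measure on the scenarios, $\bar u\in U$, and $\varepsilon>0$. There are a smooth law $\phi$, a number $\delta>0$, and a compact set $\Omega\subset\Omega_\Gamma$ with
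\[
 \nu(\Omega_\Gamma\setminus\Omega)<\varepsilon
\]
and the following property. For every $(\tau,x_0)\in\Omega$, each $\delta$-solution of~\eqref{eq:loop} with history $\psi$, $u(0)=\bar u$, and $\norm{x(0)-x_0}\le\delta$ satisfies $x(t)\in X$ and $u(t)\in U$ for all $t\ge0$.
\end{theorem}

\begin{proof}
We discard scenarios four times, each time losing measure less than $\varepsilon/4$. By Lusin's theorem, we first restrict to a compact $\Omega\subset\Omega_\Gamma$ on which $\omega\mapsto u_\omega\in L^1[0,T_0]$ is continuous. The trajectories then depend continuously on $\omega$ as well. Let $\tau_0>0$ divide $T_0$ and be a lower bound for the delays in $\Omega$. Let $K\subset\V$ be a compact neighborhood of the endpoints in~\eqref{eq:good}, and apply Lemma~\ref{lem:library} to $K$.

A \emph{tree} is a controller that samples $x$ at finitely many times and records, for each sample, the cell of a cubic grid that contains it. Between samples, it applies a $U$-valued step function determined by the record so far. Only finitely many records occur. Whenever we add a sample, we shift its grid so that the sample lies on a face with probability zero. This excludes only countably many shifts per coordinate. Hats denote signals produced by a tree.

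\emph{Step 1: Approximating $\Gamma$.} We claim that for every $e>0$, some tree satisfies $\norm{\hat u_\omega-u_\omega}_{L^1[0,T_0]}\le e$ on $\Omega$. We prove this on $[0,j\tau_0]$ by induction on $j$, the case $j=0$ being empty.

To pass from $j$ to $j+1$, choose $\Delta=\tau_0/k$ so that
\[
 \norm{u_\omega(\cdot-\Delta)-u_\omega}_{L^1[0,T_0]}\le e/4\qquad(\omega\in\Omega).
\]
This is possible by compactness in $L^1$; commands are extended by $\psi$ to negative times. Compactness and nonanticipation also give $e'>0$ such that, at each multiple $t\le T_0$ of $\Delta$,
\begin{multline}
 \sup_{[0,t]}\norm{x_\omega-x_{\omega'}}\le3e'\\
 \implies\norm{u_\omega-u_{\omega'}}_{L^1[0,t]}\le e/(4k).
 \label{eq:causal}
\end{multline}
Choose the tree on $[0,j\tau_0]$ with error at most $e/4$, and so accurately that $\norm{\hat x_\omega-x_\omega}\le e'$ on $[0,(j+1)\tau_0]$. Later commands do not affect this interval, since $\tau\ge\tau_0$.

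The paths are uniformly Lipschitz. We can therefore add samples, without changing the existing commands, so that equal records up to a multiple $t\le(j+1)\tau_0$ of $\Delta$ imply $\norm{\hat x_\omega-\hat x_{\omega'}}\le e'$ on $[0,t]$. On each of the $k$ new intervals $[t,t+\Delta)$, select one representative $\omega'$ of the current record. Apply a $U$-valued step function within $e/(4k)$ of $u_{\omega'}(\cdot-\Delta)$ in $L^1$. By~\eqref{eq:causal}, the total error is at most $e$, which proves the claim.

Fix $e$ so small that $\hat x_\omega([0,T_0+\tau])\subset X$ and $\hat z_\omega(T_0)\in\inter K$. Restrict to a compact set of scenarios in which no sample lies on a face. By induction over the samples, the record is then locally constant. The samples have a uniform positive distance from the faces, so sufficiently small $L^1$ changes of the commands leave all records unchanged.

\emph{Step 2: Finding a time to probe.} Let $Z$ be the set of $x\in X$ at which $f(x,\cdot)$ is constant on $U$. A trajectory $z$ in $X$ spends zero time in $Z$. To prove this, consider the set of times with $z(t)\in Z$. If a smooth field $g$ vanishes at $z(t)$ for almost all of these times, so does $Dg(z)\dot z$. There we have $\dot z=f_b(z)$ for all $b\in U$, so $[f_b,g]$ vanishes as well. Starting with $g=f_a-f_{a'}$, we find that each field~\eqref{eq:rank} vanishes at almost all these times. Finitely many of the fields span $\R^n$ along a compact piece of trajectory, so the set of times is null.

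By Fubini's theorem, there is $t_*\in(0,1)$, distinct from all sampling and switching times, such that $\hat z_\omega(t_*)\notin Z$ for almost every $\omega\in\Omega$. Restrict to a compact set on which this holds. Choose $b_1,\dots,b_q\in U$ such that the vectors $f_{b_i}(\hat z_\omega(t_*))$ are never all equal.

\emph{Step 3: Locating the predicted state.} On $[t_*,t_*+\lambda]$, replace the command by the sequence $b_1,\dots,b_q,b_1,\dots,b_q$, with equal durations. For small $\lambda$, the records and the inclusions of Step 1 are preserved. Moreover, $\dot{\hat x}_\omega$ has at least two jumps in the window $(t_*+\tau,t_*+\tau+\lambda)\subset[0,T_0]$.

In a scenario $\omega'$ with $|\tau'-\tau|>\lambda$, the probe does not act during this window. The acting input has at most one jump there, once $\lambda$ is smaller than all gaps between the original switching times, including zero. The two paths are therefore different.

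Thus $\hat x_\omega=\hat x_{\omega'}$ on $[0,T_0]$ implies equal initial states, equal commands, and $|\tau-\tau'|\le\lambda$. The map $\omega\mapsto\hat z_\omega(0)$ depends only on $\psi$ and is uniformly continuous. For small fixed $\lambda$, Gronwall's inequality shows that equal paths imply
\[
 \norm{\hat z_\omega(T_0)-\hat z_{\omega'}(T_0)}<r/4 .
\]
By compactness, sufficiently close paths imply the same. Add samples, without changing the commands, until equal final records imply it too. Restrict a last time to a compact set that avoids the faces. Each final record now has a label $c\in Q$ such that $\norm{\hat z_\omega(T_0)-c}\le r/2$ in all its scenarios.

\emph{Step 4: Realizing the tree.} We extend the model flow of Theorem~\ref{thm:safe} to the region $\theta<0$. Assign a point $\eta_R$ to each record $R$, including the empty one. Place the points of its one-sample extensions $R'$ at distinct positions in a small closed ball around $\eta_R$. Choose these balls disjoint for records of equal length. Let $\zeta_R$ equal one on the ball of $R$, with disjoint supports for records of equal length.

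Reserve successive, separated intervals of $\theta$ for the samples. In each one, add to $Y$ the $\eta$-component
\[
 \beta(\theta)\sum_R\zeta_R(\eta)\sum_{R'}\chi_{R'}(x)\,(\eta_{R'}-\eta_R).
\]
Here $R$ ranges over the records preceding that sample, and $\beta\ge0$ is a bump of integral one. The smooth function $\chi_{R'}$ is supported in the last cell of $R'$ and equals one near the sample values that occur there. Crossing the interval near such a value moves $\eta$ exactly from $\eta_R$ to $\eta_{R'}$.

After that interval, place gates on the line $\eta=\eta_{R'}$ with the values and durations of the step function for $R'$. Continue each final record as a separate track, with its own periodic orbit and with rows for $\kappa_c$ and $\kappa_{\pi(c)}$. Define $\phi$ by~\eqref{eq:phi}, where now $Y=Y(x,w)$, the cutoff equals one near the tree as well, and $\iota$ maps the starting point to $\bar u$.

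The added idle time is $O(\Delta)$, where $\Delta$ is the parameter in~\eqref{eq:phi}. By induction over the samples, for small $\Delta$ the unperturbed loop takes the same branches as the tree, and its command differs by $O(\Delta)$ in $L^1$. It remains safe and reaches the correct track at time $T_0+O(\Delta)$, with $\norm{z-c}\le3r/4$. Fix $\Delta$ small enough for this and for Step 4 of Theorem~\ref{thm:safe}.

Since $\psi$ is uniformly continuous, $\delta$-solutions converge to the unperturbed ones on this finite interval as $\delta\to0$, uniformly on $\Omega$. Step 5 of Theorem~\ref{thm:safe} then gives safety for all later times.
\end{proof}

\subsection{Feasibility}

We return to the predictor-based filter of~\cite{kiss2026}. Its feasibility hypothesis can always be met on compact subsets of $\V$ by a suitable choice of barrier.

\begin{corollary}
\label{cor:icbf}
Let Assumption~\ref{ass:main} hold and let $K\subset\V$ be compact. There is a smooth $h$ whose safe set $\Sc\subset X\times U$ is compact and projects onto a neighborhood of $K$. For suitable $\gamma,\mu_0,\sigma_0>0$ and every $C^1$ law $\phi_0$, the QP~\eqref{eq:qp} is strictly feasible near $\Sc$ and has a locally Lipschitz solution there. For every constant delay, the filter renders $\Sc$ forward invariant for $(z,u)$ if the prediction error is sufficiently small.
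\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:safe} with $\bar\tau=0$, and let $\Psi_t$ be the flow of $(f,\phi)$. Let $\mathcal A$ be the forward orbit of the compact set of initial pairs $(z,u)$ of passes allowed in Step 4. Every pass ends in that set within time $P+1$, so $\mathcal A$ is a compact subset of $X\times U$. By~\eqref{eq:end} and transversality, every orbit in $\mathcal A$ enters $\inter\mathcal A$. The interior is forward invariant, so compactness gives $T_1>0$ with $\Psi_{T_1}(\mathcal A)\subset\inter\mathcal A$.

Choose a smooth $g\ge0$ that is positive on $\mathcal A$. Take its compact support so close to $\mathcal A$ that it stays in $X\times U$ under the flow and lies in $\mathcal A$ at time $T_1$. Define
\[
 H=\int_0^{T_1}e^s\,g\circ\Psi_{-s}\,\mathrm ds,\qquad h=H-c_0,
\]
where $0<c_0<\min_{\mathcal A}H$. Then $\mathcal A\subset\inter\Sc$, and $\Sc\subset X\times U$ is compact. Along the flow,
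\[
 \dot H=H+g-e^{T_1}g\circ\Psi_{-T_1}.
\]
The last term vanishes outside $\mathcal A$, so $\dot h\ge c_0$ on $\{h=0\}$. For large $\gamma$ and small $\mu_0,\sigma_0$, the correction $v=\phi-\phi_0$ therefore satisfies~\eqref{eq:qp} strictly near $\Sc$.

The minimizer is $\max\{0,a+\mu_0\norm b+\sigma_0\norm b^2\}\,b/\norm b^2$. It vanishes near points where $b=0$, so it is locally Lipschitz. A small prediction error thus perturbs $\dot u$ by at most $\mu_0$. On $\{h=0\}$, the filtered system then has $\dot h\ge\sigma_0\norm b^2>0$ if $b\ne0$, and $\dot h\ge c_0$ if $b=0$. This proves invariance.
\end{proof}

\section{Examples and Counterexamples}
\label{sec:examples}

\emph{A vehicle that cannot stop.} Consider $\dot x=u_1(\cos u_2,\sin u_2)$ with $U=(1,2)\times(-2\pi,2\pi)$ and any bounded open $X\subset\R^2$. Assumption~\ref{ass:main} holds. Frequently steering back toward the initial point shows that $\V=X$. Even without delay, no locally Lipschitz static feedback $X\to U$ keeps a trajectory in a compact subset of $X$. By the Poincar\'e--Bendixson theorem, it would produce a closed orbit, along which the single-valued heading $u_2$ would have to change by $\pm2\pi$.

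In contrast, let $\Gamma$ alternate rapidly between opposite headings at constant speed. As the frequency grows, $\Omega_\Gamma$ eventually contains each scenario whose committed motion on $[0,\tau]$ stays in $X$. By Theorem~\ref{thm:complete}, one smooth integral law keeps all these scenarios safe, up to an arbitrarily small probability.

\emph{Unstable linear plants.} Let $(A,B)$ be controllable with $n\ge2$, and let $X$ and $U$ be arbitrarily small open balls at the origin. A stabilizing linear feedback shows that $0\in\V$. Theorem~\ref{thm:safe} gives a smooth time-invariant controller with $\max\{m,2\}$ states that is safe near rest for all $\tau\in[0,\bar\tau]$. This is consistent with~\cite{middleton2007}, since the controller is nonlinear and sustains an oscillation.

\emph{The second input is needed.} Let $U=(-2\pi,2\pi)$ and
\begin{gather*}
 \dot x=(\cos u-\beta(x_1),\ \sin u),\\
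 X=\{0<x_1<12\pi,\ |x_2-\sin x_1|<\tfrac14\}.
\end{gather*}
Here $\beta$ is smooth with values in $[0,1]$, vanishes for $x_1\le10\pi$, and equals one at $11\pi$. The rank condition holds, and $x_0=(11\pi,0)$ is at rest for $u=0$. For a unit vector $e$ with $e_1<0$, the equation $\norm{\lambda e+(\beta,0)}=1$ has a root $\lambda\ge|e_1|$. The center line can therefore be followed to the left. Hence a continuous input starting at zero moves $x_0$ safely, in some time $T_1$, to a point near $(\pi,0)$. That point lies in $\V$, as in the first example.

Let the history be zero followed by this input, and let $\tau>T_1$. Then $x$ is constant on $[0,\tau-T_1]$. Under any locally Lipschitz scalar law $\dot u=\phi(x,u)$, the command is monotone there. While $u\in U$, the coordinate $z_2$ thus has at most four monotone pieces, too few to follow the corridor back to $z_1=10\pi$. So $\beta=0$ along a safe motion. The heading visits at most eight quadrants, each for a time at most $\sqrt2\operatorname{diam}X$. Safety fails if $\tau>T_1+8\sqrt2\operatorname{diam}X$, whatever $u(0)$ is. With a dummy input, Theorem~\ref{thm:safe} provides a robustly safe causal controller. Both theorems are therefore false for $m=1$.

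\emph{The exceptional set is needed.} Let $\dot x_1=3-x_1+u_1$ and $\dot x_2=u_2$, with $U=(-\frac12,\frac12)\times(-1,1)$ and
\[
 X=\big((1,4)\times(-2,2)\big)\setminus\{(2,0)\}.
\]
Take $\psi=0$, $\tau=0.01$, and $x_0=(1.9,s)$ with $s\in[-1,1]$. Every trajectory crosses $x_1=2$ transversally, at a time between $1/16$ and $1/5$. Regulating $x_2$ to $1$ if $s\ge0$, and to $-1$ otherwise, is robustly safe for all $s$. Under a smooth integral law that respects $U$, the value of $x_2$ at the crossing is continuous in $s$ and has opposite signs at $s=\pm1$. Some trajectory therefore hits $(2,0)$. This is an instance of Buridan's principle~\cite{lamport2012}.

\emph{Accessibility cannot be omitted.} Let $\dot p=(4-\norm p^2)p$ with $p\in\R^2$, and $\dot y=u_1$ with $\norm u<20$. Let $X$ be the set $\{\norm p<3,\ |y|<2\}$ with the obstacle
\[
 \{\norm p=1,\ 2yp_1+|y|\le0\}
\]
removed. The origin is in $\V$: regulate $y$ to zero until $\norm p=\frac12$, then quickly to $1$ if $p_1\ge0$ and to $-1$ otherwise. Now take a smooth integral law, no delay, and the constant disturbance $\delta(\cos\alpha,\sin\alpha)$ in $\dot p$. The time at which $\norm p=1$ is independent of $\alpha$. At that time, safety requires $y>0$ for $\alpha=0$, $y<0$ for $\alpha=\pi$, and $y\ne0$ in between. Continuity excludes this for every $\delta>0$.

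\section{Conclusion}
\label{sec:conclusion}

This paper studied safety under unknown constant input delay for strongly accessible systems with at least two states and two inputs. Three results were proved under Assumption~\ref{ass:main}. First, a suitably initialized integral law is safe over any prescribed delay interval, with no predictor in the loop. Second, with a fixed initialization, such laws match every robustly safe causal controller outside a set of arbitrarily small probability. Third, feasible robust ICBFs exist over all compact sets of robustly safe states. The constructed inputs oscillate rapidly, and the tolerated perturbations may be very small. It remains open how much controller memory is needed when the input rate and the disturbance level are prescribed.

\end{document}
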